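# Approximation Limits of Higher-Order Graph Neural Networks for Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Liu, Wang and Yin proved that message-passing graph neural networks (GNNs) represent the optimal value of convex linearly constrained quadratic programs, and that this fails without convexity. We determine, up to logarithmic factors, how much of their theorem survives for nonconvex programs if one allows both approximation and GNNs of any order $k\ge2$. We construct pairs of programs with $n$ variables, $n$ constraints and objective $-\frac12\|x\|^2$ that no order-$k$ GNN distinguishes, although their optimal values differ by a factor $(n/k)^{1/2-o(1)}$. Conversely, order-$k$ GNNs achieve the factor $O(\sqrt{n/k})$ on all concave programs of this size. For indefinite programs with $r$ negative eigenvalues, where the error is charged to the concave part of the objective, the optimal factor is $\sqrt{r/k}$ up to logarithms. All bounds are unconditional.

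## 1. Introduction

A **linearly constrained quadratic program (LCQP)** can be encoded as a graph with one node for each variable and each constraint. Chen, Chen, Liu, Wang and Yin [7] showed that message-passing GNNs on this graph approximate the optimal value of *convex* LCQPs to any accuracy. Related theorems hold for convex quadratic constraints [21] and, with a stronger architecture, for semidefinite programs [17].

**Beyond convexity.** A two-variable example in [7] shows that the convexity assumption cannot simply be dropped. That example leaves two ways to extend the theorem. One can settle for an approximate value. One can also use higher-order GNNs, which keep a feature for each $k$-tuple of nodes and which [7] suggests for highly symmetric instances. This leads to the question:

$$\textit{How accurately can an order-}k\textit{ GNN predict the optimal value of a nonconvex LCQP?}\tag{1.1}$$

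**Related work.** Lower bounds for all orders go back to Cai, Fürer and Immerman [6]. Peltonen and Wattenhofer [16] use their construction to show that deciding satisfiability needs linear order. The closest approximation lower bounds we know are those of Atserias and Dawar [1], who obtain constant-factor gaps at linear order for MAX 3XOR and MAX 3SAT. Encoding such problems as LCQPs rules out exact prediction. It does not determine how the error depends on the size and the order.

Our lower bound follows the scheme of [1], which compares a system of parity equations with its homogeneous version. The difficulty is that we must bound the objective at *all fractional* feasible points, with a polynomial gap and almost no waste in size. Our upper bound uses fractional isomorphisms, which were applied to linear and convex quadratic programs in [10, 15] and related to higher orders in [2, 11]. It also uses the idea of reweighting a pseudo-distribution [4]. In [13], reweighting gives an $O(\sqrt{n/k})$ approximation for a different problem, cubic maximization over the sphere and the cube.

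**Contributions.** We answer (1.1) up to logarithmic factors.

- (Lower bound.) Order-$k$ GNNs lose a factor $(n/k)^{1/2-o(1)}$, whatever their depth and width. This holds with Hessian $-I$ and constraint coefficients in $\{0,\pm1\}$.
- (Concave LCQPs.) With $O(n)$ constraints, the factor $O(\sqrt{n/k})$ is achievable. Thus linear order is necessary and sufficient for a constant factor.
- (All LCQPs.) With $r$ negative eigenvalues and $N$ nodes, the factor $1+O(\sqrt{r\ln N/k})$ is achievable, with no loss on the convex and linear terms. Order two already attains the best exponent of $r$ available at any fixed order.

## 2. Preliminaries

An LCQP has the form

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u,\tag{2.1}$$

where $Q$ is symmetric, $A\in\mathbb R^{m\times n}$, $\circ\in\{\le,=,\ge\}^m$, and bounds may be infinite. We write $N=m+n$. Vector norms are Euclidean.

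**Graph representation.** We use the LCQP-graph of [7]. Constraint node $i\in V$ has attribute $(b_i,\circ_i)$, and variable node $j\in W$ has attribute $(c_j,l_j,u_j)$. The weight matrix on $U=V\sqcup W$ is

$$E=\begin{pmatrix}0&A\\A^\top&Q\end{pmatrix}.$$

The space $\mathcal G^{m,n}$ of these graphs carries the topology of [7], which makes it a finite disjoint union of Euclidean spaces. Hats denote the data of a second instance $\hat G$.

**Order-$k$ GNNs.** Let $k\ge2$. The *atomic type* $\operatorname{atp}(\mathbf w)$ of a tuple of nodes lists their attributes, the equalities among them, and all weights $E_{w_iw_j}$. An order-$k$ (folklore) GNN [3, 14] computes, for $\mathbf w\in U^k$,

$$h^0_{\mathbf w}=f_0(\operatorname{atp}(\mathbf w)),\qquad h^{t}_{\mathbf w}=f_t\Big(h^{t-1}_{\mathbf w},\ \sum_{v\in U}g_t\big(h^{t-1}_{\mathbf w[1\leftarrow v]},\dots,h^{t-1}_{\mathbf w[k\leftarrow v]}\big)\Big),$$

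where $\mathbf w[i\leftarrow v]$ has its $i$-th entry replaced by $v$. The output is a real function of the sum of the last-layer features. All maps are continuous, and depth and width are arbitrary. We denote this class by $\mathcal F_k$, and write $G\sim_k\hat G$ if $F(G)=F(\hat G)$ for all $F\in\mathcal F_k$.

**Definition 2.1 ($k$-system).** A *$k$-system* from $G$ to $\hat G$ is a nonempty family $\mathcal S$ of injective partial maps $U\to\hat U$, each defined on at most $k+1$ nodes and preserving attributes and weights, such that:

- $\mathcal S$ is closed under restriction;
- if $\sigma\in\mathcal S$ is defined on at most $k$ nodes, there is a bijection $\psi:U\to\hat U$ with $\sigma\cup\{v\mapsto\psi(v)\}\in\mathcal S$ for all $v\in U$.

**Lemma 2.2 ([3, 6, 12, 14]).** *For $G,\hat G\in\mathcal G^{m,n}$, we have $G\sim_k\hat G$ if and only if there is a $k$-system from $G$ to $\hat G$.*

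This combines the equivalence of $\mathcal F_k$ with the $k$-dimensional folklore Weisfeiler–Lehman test [3, 14] and the equivalence of that test with the bijective $(k+1)$-pebble game [6, 12]. The finitely many attributes and weights in the two graphs serve as colors.

The terms of an objective can cancel, so we measure error against the term responsible for nonconvexity. Write $Q=Q_+-Q_-$ with $Q_\pm\succeq0$ and $Q_+Q_-=0$.

**Definition 2.3 (Target mappings).** For $\rho\ge1$, let $\Phi_\rho(G)$ be the optimal value of (2.1) with $Q$ replaced by $Q_+-\rho Q_-$. The true optimal value is $\Phi_{\rm obj}=\Phi_1$.

For $1\le r\le n$, let $\mathcal G_r^{m,n}$ consist of the instances that have a nonempty bounded feasible set and at most $r$ negative eigenvalues. Let $\mathcal C_r^{m,n}\subset\mathcal G_r^{m,n}$ consist of the concave ones, those with $Q\preceq0$.

**Definition 2.4 (Approximation factor).** Order-$k$ GNNs *achieve the factor* $\rho\ge1$ on a class $\mathcal K$ if, for every Borel probability measure $\mathbb P$ on $\mathcal K$ and all $\epsilon,\delta>0$, some $F\in\mathcal F_k$ satisfies

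$$\mathbb P\big[\Phi_\rho(G)-\delta\le F(G)\le\Phi_{\rm obj}(G)+\delta\big]>1-\epsilon.\tag{2.2}$$

The infimum of such $\rho$ is denoted by $\rho_k(\mathcal K)$.

For convex instances $\Phi_\rho=\Phi_{\rm obj}$, so (2.2) is the guarantee proved in [7]. If $Q\preceq0$ and $c=0$, then $\Phi_\rho=\rho\,\Phi_{\rm obj}$, so $\rho$ is the usual approximation ratio.

## 3. Lower bounds for nonconvex LCQPs

**An illustrative example.** Given a graph on six vertices, minimize $-\frac12\|x\|^2$ over $x\in[-1,1]^6$ subject to $x_j+x_{j'}=0$ for each edge $jj'$. The value is $-3$ for a hexagon. For two triangles only $x=0$ is feasible, so $\Phi_\rho=0$ for every $\rho$. By the argument for [7, Proposition 4.2], message-passing GNNs cannot distinguish the two instances. Hence they achieve no finite factor.

Order-two GNNs distinguish this pair. The next theorem applies to every order.

**Theorem 3.1.** *For all integers $k,d\ge2$ there are $n\le24000\,kd\,4^d$ and two feasible LCQPs $G,\hat G$ of the form*

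$$\min\ -\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b,\ \ 0\le x\le1,\qquad A\in\{0,\pm1\}^{n\times n},\ b\in\{0,1\}^n,$$

*with negative optimal values, such that $G\sim_k\hat G$ and*

$$\frac{\Phi_{\rm obj}(G)}{\Phi_{\rm obj}(\hat G)}\ge\frac{2^d}{26d^3}.$$

**Corollary 3.2.** *There is an absolute constant $c_0>0$ such that, for $2\le k\le r\le\min\{m,n\}$,*

$$\rho_k(\mathcal G_r^{m,n})\ \ge\ \rho_k(\mathcal C_r^{m,n})\ \ge\ c_0\,\frac{\sqrt{r/k}}{\ln^{7/2}(2r/k)}.$$

**The construction.** Put

$$q=2^d,\qquad\kappa=2k+2,\qquad L=16\kappa d,\qquad R=250L,\qquad M=R(q-1).$$

Take $M$ left *blocks* and $M$ right blocks. Block $v$ has variables $x_{v,z}\in[0,1]$ for $z\in\mathbb F_2^d$, and the constraint

$$\sum_zx_{v,z}=1.\tag{3.1}$$

A *port* is a pair $(v,a)$ consisting of a block and a nonzero *label* $a\in\mathbb F_2^d$. Choose a perfect matching between left and right ports, and call its edges *links*. Choose also a bit $s_e$ for each link. A link $e$ from a left port $(v,a)$ to a right port $(v',a')$ contributes two constraints:

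$$\sum_{z:\ a\cdot z=\beta}x_{v,z}\ -\sum_{z:\ a'\cdot z=\beta+s_e}x_{v',z}=0,\qquad\beta\in\mathbb F_2.\tag{3.2}$$

With the objective $-\frac12\|x\|^2$, this defines an instance $G_s$. It has $2Mq$ variables and $2M+2M(q-1)=2Mq$ constraints. The instances in Theorem 3.1 are $G_0$ and $G_s$ for a suitable matching and a suitable $s$.

The proofs are in Appendix A, and the idea is as follows. Each block holds a probability distribution, and each link equates two Fourier coefficients up to sign. In $G_0$, every block can be a point mass. For random $s$, few Fourier coefficients of a feasible point can be large, so its squared norm is within $O(d^3)$ of the minimum possible. On the other hand, a random matching has no short linear dependencies among its links, and this hides $s$ from order-$k$ GNNs. About $kq$ blocks of size $q$ suffice to hide a gap of about $q$, which explains the square root.

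## 4. Higher-order GNNs nearly attain the lower bound

For $k\ge2$ and $1\le r\le K$, define

$$\varrho(k,r,K)=1+12\sqrt{\frac{r\ln(8K/r)}{k-1}}.$$

We first bound how different two indistinguishable instances can be.

**Theorem 4.1.** *Let $G\sim_k\hat G$ in $\mathcal G^{m,n}$, and let $\hat Q$ have at most $r$ negative eigenvalues, where $1\le r\le n$. Then*

$$\Phi_\rho(\hat G)\le\Phi_{\rm obj}(G)$$

*for $\rho=\varrho(k,r,N^2)$. If $\hat Q\preceq0$, the inequality holds for $\rho=\varrho(k,r,2N)$.*

**Theorem 4.2.** *Order-$k$ GNNs achieve the factor $\varrho(k,r,N^2)$ on $\mathcal G_r^{m,n}$. On $\mathcal C_r^{m,n}$ they achieve the factor $\varrho(k,r,2N)\le1+20\sqrt{N/(k-1)}$.*

Together with Corollary 3.2, this answers (1.1).

**Corollary 4.3.** *For $2\le k\le n$,*

$$c_0\,\frac{\sqrt{n/k}}{\ln^{7/2}(2n/k)}\ \le\ \rho_k(\mathcal C_n^{n,n})\ \le\ 41\sqrt{n/k}.$$

*For $2\le k\le r\le\min\{m,n\}$, the factor $\rho_k(\mathcal G_r^{m,n})$ equals $\sqrt{r/k}$ up to factors polylogarithmic in $N$.*

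The proofs are in Appendix B. The argument of [7] carries a feasible point from $G$ to $\hat G$ by averaging it over color classes. Averaging can only decrease the convex term, but it may erase the concave term completely. When $G\sim_k\hat G$, one can match up to $k-1$ pairs of nodes before averaging, which gives many different averaging maps. We show that some affine combination of them preserves feasibility and retains a $1/\rho$ fraction of the concave term.

**Order versus accuracy.** Suppose $m=n$ and fix $0<a<\frac12$. The least order that achieves the factor $n^a$ is $n^{1-2a+o(1)}$, both for concave and for general LCQPs. The lower bound also applies to subgraph GNNs that mark $k-1$ nodes, since order-$k$ GNNs distinguish everything they do [18].

## 5. Conclusions and future directions

The convex theorem of [7] extends to nonconvex LCQPs with a loss of $\sqrt{r/k}$, up to logarithms, and no smaller loss is possible. Like the results of [7], our positive results assert that a network exists and do not bound its size. The lower bound concerns highly symmetric worst-case instances. We have not determined the exact logarithmic factors. In particular, we do not know whether the dependence on $N$ can be removed from the bound $O(\sqrt{r\ln N/k})$.

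## Appendix A. Proofs for Section 3

Give each block $v$ an unknown $\zeta_v\in\mathbb F_2^d$. For a link $e$ between $(v,a)$ and $(v',a')$, define the linear form

$$\ell_e(\zeta)=a\cdot\zeta_v+a'\cdot\zeta_{v'}.$$

For a set $Y$ of links, put $\ell_Y=\sum_{e\in Y}\ell_e$ and $s_Y=\sum_{e\in Y}s_e$, with sums over $\mathbb F_2$. Let $\partial Y$ be the set of blocks on which $\ell_Y$ depends. These are the blocks where the labels of the ports used by $Y$ have nonzero sum.

The first lemma is a weight-enumerator calculation in the style of [8].

**Lemma A.1.** *There is a matching such that every set $Y$ of links satisfies:*

1. *if $1\le|Y|\le L$, then $\partial Y\ne\emptyset$;*
2. *if $L<|Y|\le2L$, then $|\partial Y|>\kappa$.*

*Proof.* Each side has $P=R(q-1)^2$ ports. Choose the matching uniformly at random. Fix $1\le j\le2L$ and $\tau\in\{0,\kappa\}$. Let $B_{j,\tau}$ be the number of $j$-sets of ports on one side whose label sum is nonzero in at most $\tau$ blocks.

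Put $\lambda=(j/R)^{1/3}\le1/5$, and give a $t$-set of ports the weight $(\lambda/(q-1))^t$. All subsets of the ports of one block have total weight at most $e^\lambda\le e$. Within a block, no set of one or two labels sums to zero. For $t\ge3$, at most $(q-1)^{t-1}/t!$ sets of $t$ labels do. So the zero-sum subsets of one block have total weight at most

$$1+\frac1{q-1}\sum_{t\ge3}\frac{\lambda^t}{t!}\le\exp\frac{\lambda^3}{4(q-1)}.$$

Choose $\tau$ blocks to be unrestricted. Since $M\lambda^3/(q-1)=j$, we get

$$B_{j,\tau}\le\binom M\tau e^{\tau}e^{j/4}\Big(\frac{q-1}\lambda\Big)^j.$$

A given left $j$-set is matched onto a given right $j$-set with probability $\binom Pj^{-1}\le(j/P)^j=(\lambda^3/(q-1)^2)^j$. Hence the expected number of $Y$ with $|Y|=j$ and $|\partial Y|\le\tau$ is at most

$$\binom M\tau^2e^{2\tau}(\lambda\sqrt e)^j\le\binom M\tau^2e^{2\tau}\,3^{-j}.$$

Taking $\tau=0$ shows that (1) fails with probability less than $\sum_{j\ge1}3^{-j}=\frac12$. For $\tau=\kappa$, the identity $M/\kappa=4000d(q-1)$ and $d\ge2$ give

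$$\binom M\kappa^2e^{2\kappa}\le(e^2M/\kappa)^{2\kappa}\le(30000\,d\,2^d)^{2\kappa}\le(3^{8d})^{2\kappa}=3^L.$$

So (2) fails with probability less than $3^L\sum_{j>L}3^{-j}=\frac12$. ∎

The next proof combines the width argument of [5] with the shifting strategy of [1].

**Lemma A.2.** *For a matching as in Lemma A.1, $G_0\sim_kG_s$ for every $s$.*

*Proof.* For a set $S$ of at most $\kappa$ blocks, let

$$\mathcal Y_S=\{Y:\ |Y|\le L,\ \partial Y\subset S\}.$$

The symmetric difference of two members has size at most $2L$ and boundary in $S$. By Lemma A.1(2), its size is at most $L$. Thus $\mathcal Y_S$ is a vector space over $\mathbb F_2$. By Lemma A.1(1), the linear map $Y\mapsto\ell_Y$ is injective on it.

Call $\zeta\in(\mathbb F_2^d)^S$ *admissible* if $\ell_Y(\zeta)=s_Y$ for all $Y\in\mathcal Y_S$. The empty assignment is admissible, and so are restrictions of admissible assignments.

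We claim that an admissible $\zeta$ on $S$ has an admissible extension to any $S'\supset S$ with $|S'|\le\kappa$. Evaluation at $\zeta$ is a linear functional on the forms that depend only on $S$. The map $\ell_Y\mapsto s_Y$ is a linear functional on $\{\ell_Y:Y\in\mathcal Y_{S'}\}$. The two domains intersect in $\{\ell_Y:Y\in\mathcal Y_S\}$, where the functionals agree. They therefore have a common linear extension to all forms on $S'$. This extension is evaluation at some $\zeta'\in(\mathbb F_2^d)^{S'}$, which proves the claim.

Partition the nodes into *fibers* of three kinds:

- the variables of a block $v$, with support $\{v\}$;
- the constraint (3.1) of a block $v$, with support $\{v\}$;
- the two constraints $(e,\beta)$ of a link $e$, with its two blocks as support.

For $\zeta$ admissible on $S$, define a permutation $\psi_\zeta$ of every fiber supported in $S$. It fixes the constraints (3.1) and otherwise acts by

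$$(v,z)\mapsto(v,z+\zeta_v),\qquad(e,\beta)\mapsto(e,\beta+a\cdot\zeta_v),$$

where in the second rule $(v,a)$ is the left port of $e$.

This is a partial isomorphism from $G_0$ to $G_s$. It clearly preserves attributes, $Q=-I$, the coefficients of (3.1), and the first sum in (3.2). For the second sum, note that $\{e\}\in\mathcal Y_S$, so $a\cdot\zeta_v+a'\cdot\zeta_{v'}=s_e$. Therefore

$$a'\cdot z=\beta\iff a'\cdot(z+\zeta_{v'})=(\beta+a\cdot\zeta_v)+s_e.$$

Let $\mathcal S$ consist of all restrictions of the maps $\psi_\zeta$ to at most $k+1$ nodes. Suppose $\sigma\in\mathcal S$ is defined on at most $k$ nodes. Restrict its $\zeta$ to the union of their supports, which has at most $2k$ blocks. For each fiber separately, extend this assignment admissibly to the support of that fiber, and take the resulting permutation of the fiber. Together these permutations form the bijection required by Definition 2.1. Lemma 2.2 completes the proof. ∎

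To control all feasible points at once, we use Maurey's sampling method, as in [19].

**Lemma A.3.** *For every matching there is an $s$ such that each feasible point of $G_s$ satisfies $\frac12\|x\|^2\le26Md^3/q$.*

*Proof.* For an integer $T\ge1$, put $\varepsilon_T=\sqrt{2\ln(2q)/T}$. A *$T$-sample* assigns points $z_{v,1},\dots,z_{v,T}\in\mathbb F_2^d$ to each block $v$. Its *mean* at the port $(v,a)$ is $\frac1T\sum_i(-1)^{a\cdot z_{v,i}}$. The sample *decides* a link if its means at both ports exceed $\varepsilon_T$ in absolute value. It *agrees with $s$* if, for every decided link $e$, the product of the two means has sign $(-1)^{s_e}$.

There are $2^{2MTd}$ different $T$-samples. One that decides at least $3MTd$ links agrees with a uniformly random $s$ with probability at most $2^{-3MTd}$. Since $\sum_{T\ge1}2^{-MTd}<1$, we can fix $s$ so that

$$\text{for all }T,\text{ every }T\text{-sample that agrees with }s\text{ decides fewer than }3MTd\text{ links.}\tag{A.1}$$

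Let $x$ be feasible for $G_s$, and put $\tilde x_v(a)=\sum_z(-1)^{a\cdot z}x_{v,z}$. Subtracting the two equations (3.2) gives

$$\tilde x_v(a)=(-1)^{s_e}\,\tilde x_{v'}(a').\tag{A.2}$$

Let $\phi_e\le1$ be the absolute value of either side. Parseval's identity and (3.1) yield

$$\tfrac12\|x\|^2=\frac1q\Big(M+\sum_e\phi_e^2\Big).\tag{A.3}$$

Fix $T$ and a block $v$, and draw $T$ independent points from the distribution $(x_{v,z})_z$. By Hoeffding's inequality, the mean at a given port differs from $\tilde x_v(a)$ by more than $\varepsilon_T$ with probability at most $2e^{-T\varepsilon_T^2/2}=1/q$. The block has $q-1$ ports, so some outcome has error at most $\varepsilon_T$ at all of them. Choose such an outcome for each block.

On each link decided by this sample, both means have the signs of the true coefficients. By (A.2), the sample agrees with $s$. It also decides every link with $\phi_e>2\varepsilon_T$. So (A.1) implies that fewer than $3MTd$ links have $\phi_e^2>8\ln(2q)/T$.

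Sort the links by decreasing $\phi_e$ and cut the list into groups of $3Md$, the last possibly smaller. There are at most $q$ groups, and $\phi_e^2\le8\ln(2q)/T$ in group $T+1$. Using $\sum_{T<q}1/T\le d$ and $24\ln(2q)\le25d$, we obtain

$$M+\sum_e\phi_e^2\le M+3Md\Big(1+\sum_{T<q}\frac{8\ln(2q)}T\Big)\le M+3Md+25Md^3\le26Md^3.$$

Now apply (A.3). ∎

*Proof of Theorem 3.1.* Take the matching from Lemma A.1 and $s$ from Lemma A.3. Put $G=G_0$ and $\hat G=G_s$. Then $G\sim_k\hat G$ by Lemma A.2.

Setting $x_{v,0}=1$ in every block and all other variables to zero gives a feasible point of $G_0$ with value $-M$. The point with all entries $1/q$ is feasible for $G_s$, so $-26Md^3/q\le\Phi_{\rm obj}(G_s)<0$. This gives the ratio. Finally, $\kappa\le3k$ implies $n=2Mq\le8000\kappa dq^2\le24000\,kd\,4^d$. ∎

*Proof of Corollary 3.2.* The first inequality follows from inclusion of the classes. For the second, $\rho_k\ge1$ lets us assume $r/k\ge768000$, by decreasing $c_0$.

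Let $d\ge2$ be maximal with $24000\,kd\,4^d\le r$. Then $d\le\ln(2r/k)$ and $4^d>r/(144000\,kd)$. Pad both instances of Theorem 3.1 to size $(m,n)$, using constraints $0=0$ and isolated variables that are fixed to zero and absent from the objective. The padded instances lie in $\mathcal C_r^{m,n}$. They remain indistinguishable, because each new node can be treated in Lemma A.2 as a fiber with empty support.

Suppose the factor $\rho$ is achieved. Apply (2.2) to the uniform distribution on the pair, with $\epsilon=\frac12$. For every $\delta>0$ we obtain an $F$ with

$$\rho\,\Phi_{\rm obj}(\hat G)-\delta\le F(\hat G)=F(G)\le\Phi_{\rm obj}(G)+\delta.$$

Hence $\rho\ge2^d/(26d^3)$, and the bounds on $d$ give the claim. ∎

## Appendix B. Proofs for Section 4

We begin with a version of an estimate of Gluskin [9]. It uses Šidák's inequality [20]: centered jointly Gaussian variables $X_i$ satisfy $\Pr[\max_i|X_i|\le t]\ge\prod_i\Pr[|X_i|\le t]$.

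**Lemma B.1.** *Let $\theta_1,\dots,\theta_K\in\mathbb R^n$ have norm at most $1$, and let $\Sigma$ be symmetric of rank at most $r$, where $1\le r\le K$. Suppose $\|\Sigma z\|\le\alpha$ whenever $\max_i|\langle z,\theta_i\rangle|\le1$. Then*

$$\operatorname{tr}\Sigma\le12\alpha\sqrt{r\ln(8K/r)}.$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $\Sigma$. Fix $j$, and let $g$ be a standard Gaussian vector in the span of the first $j$ singular vectors. With $t^2=2\ln(8K/j)$, Šidák's inequality gives

$$\Pr\big[\max_i|\langle g,\theta_i\rangle|\le t\big]\ge(1-e^{-t^2/2})^K=\Big(1-\frac j{8K}\Big)^K\ge e^{-j/4}.$$

Markov's inequality gives

$$\Pr\big[\|g\|^2\le j/4\big]\le e^{3j/8}\,\mathbb E e^{-3\|g\|^2/2}=e^{3j/8}2^{-j}<e^{-j/4}.$$

So some $g$ in this span has $\|g\|>\sqrt j/2$ and $\|\Sigma g\|\le\alpha t$. It follows that $\sigma_j\le\alpha\sqrt{8\ln(8K/j)/j}$.

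Put $\Lambda=\ln(8K/r)\ge2$. For $j\le r$ we have $\ln(8K/j)=\Lambda+\ln(r/j)\le\Lambda\sqrt{r/j}$. Therefore

$$\operatorname{tr}\Sigma\le\sum_j\sigma_j\le\alpha\sqrt{8\Lambda}\;r^{1/4}\sum_{j\le r}j^{-3/4}\le4\sqrt8\,\alpha\sqrt{r\Lambda}\le12\alpha\sqrt{r\Lambda}.\qquad∎$$

The next lemma is the main step. It turns locally consistent weights into a point with a large image. Below, $e_h$ denotes a coordinate vector.

**Lemma B.2.** *Let $H$ be a finite set, $\mathcal A\subset\mathbb R^H$ an affine subspace, and $\lambda_1,\dots,\lambda_K\in\mathbb R^H$ nonnegative vectors. Put*

$$\mathcal P=\{p\in\mathcal A:\ \langle\lambda_i,p\rangle\ge0\text{ for all }i\}.$$

*Let $B:\mathbb R^H\to\mathbb R^n$ be linear and map $\mathcal A$ into a linear subspace of dimension at most $r$, where $1\le r\le K$. Let $k\ge2$, and let $\nu$ be a nonnegative function on sequences $I$ of at most $k$ elements of $H$, invariant under reordering, with $\nu(\emptyset)=1$. Assume:*

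*(a) For $|I|\le k-1$: if $\nu(I)=0$, then $\nu(I,h)=0$ for all $h$. Otherwise $p^I:=(\nu(I,h)/\nu(I))_{h\in H}$ lies in $\mathcal A$.*

*(b) There is a $\gamma$ such that $\sum_{h,h'}\nu(I,h,h')\langle Be_h,Be_{h'}\rangle=\gamma\,\nu(I)$ whenever $|I|\le k-2$.*

*Then $\sup_{p\in\mathcal P}\|Bp\|^2\ge\gamma/\varrho(k,r,K)$.*

*Proof.* Let $\omega>0$ be any upper bound for $\|Bp\|^2$ on $\mathcal P$, and put $\eta=\omega/(k-1)$. It suffices to show that $\gamma\le\omega\,\varrho(k,r,K)$.

*Step 1: choosing $I$.* Each $p^I$ is nonnegative and hence lies in $\mathcal P$. So the numbers

$$\omega_t=\max\{\|Bp^I\|^2:\ |I|\le t,\ \nu(I)>0\},\qquad0\le t\le k-1,$$

form a nondecreasing sequence in $[0,\omega]$. Choose $t\le k-2$ with $\omega_{t+1}-\omega_t\le\eta$, and choose $I$ attaining $\omega_t$.

Write $p=p^I$ and $\mu=Bp$. Put $\xi_h=Bp^{(I,h)}-\mu$ if $p_h>0$, and $\xi_h=0$ otherwise. Each $\xi=\xi_h$ satisfies $\|\mu+\xi\|^2\le\|\mu\|^2+\eta$, that is,

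$$\|\xi\|^2+2\langle\mu,\xi\rangle\le\eta.\tag{B.1}$$

By convexity, (B.1) also holds for the averages

$$\bar\xi_i=\frac{\sum_h\lambda_{i,h}\,p_h\,\xi_h}{\langle\lambda_i,p\rangle},$$

where we set $\bar\xi_i=0$ if the denominator vanishes. In that case every product $\lambda_{i,h}p_h$ vanishes too.

*Step 2: reweighting.* Define the symmetric matrix $\Gamma_{hh'}=\nu(I,h,h')/\nu(I)-p_hp_{h'}$. Its $h$-th column is $p_h(p^{(I,h)}-p)$ if $p_h>0$, and zero otherwise. All columns are therefore parallel to $\mathcal A$. For $v\in\mathbb R^n$, the point

$$p(v)=p+\Gamma B^\top v$$

lies in $\mathcal A$. By symmetry of $\Gamma$, its $h$-th entry is $p_h(1+\langle v,\xi_h\rangle)$. Thus

$$\langle\lambda_i,p(v)\rangle=\langle\lambda_i,p\rangle\big(1+\langle v,\bar\xi_i\rangle\big).\tag{B.2}$$

Let $\theta_i=\bar\xi_i/\|\bar\xi_i\|$, with $\theta_i=0$ if $\bar\xi_i=0$. Take any $z$ with $\max_i|\langle z,\theta_i\rangle|\le1$, and put $v_\pm=\pm z/\sqrt\eta-\mu/\eta$. By (B.1),

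$$1+\langle v_\pm,\bar\xi_i\rangle\ \ge\ 1-\frac{\|\bar\xi_i\|}{\sqrt\eta}+\frac{\|\bar\xi_i\|^2-\eta}{2\eta}\ =\ \frac12\Big(1-\frac{\|\bar\xi_i\|}{\sqrt\eta}\Big)^2\ \ge\ 0.$$

By (B.2), both points $p(v_\pm)$ lie in $\mathcal P$.

*Step 3: bounding the trace.* Put $\Sigma=B\Gamma B^\top$. The vectors $Bp(v_\pm)$ have norm at most $\sqrt\omega$ and differ by $2\Sigma z/\sqrt\eta$. Hence

$$\|\Sigma z\|\le\sqrt{\eta\omega}=\omega/\sqrt{k-1}.$$

Since the columns of $\Gamma$ are parallel to $\mathcal A$, the rank of $\Sigma$ is at most $r$. By (b), $\operatorname{tr}\Sigma=\gamma-\|\mu\|^2\ge\gamma-\omega$. Lemma B.1 now gives

$$\gamma-\omega\le12\,\omega\sqrt{r\ln(8K/r)/(k-1)}.\qquad∎$$

We apply this to two graphs $G\sim_k\hat G$. Let $H$ be the set of pairs $(\hat w,w)\in\hat U\times U$ whose nodes are of the same kind and have the same attribute. Identify $\mathbb R^H$ with the matrices supported on $H$, which have the block form $D=\operatorname{diag}(D_V,D_W)$. Define

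$$\mathcal A=\{D\in\mathbb R^H:\ D\mathbf 1=\mathbf 1,\ \ D^\top\mathbf 1=\mathbf 1,\ \ DE=\hat ED\}.$$

The nonnegative members of $\mathcal A$ are the fractional isomorphisms. The weights constructed next are the ones that connect pebble games with linear relaxations in [2, 11].

**Lemma B.3.** *Let $y\in\mathbb R^n$ and define $B(D)=D_Wy$. There is a function $\nu$ as in Lemma B.2 that satisfies (a) and (b) with $\gamma=\|y\|^2$.*

*Proof.* Consider tuples of length at most $k+1$, each taken from $G$ or from $\hat G$. Write $\mathbf w\approx\mathbf w'$ if the map $w_i\mapsto w_i'$ belongs to a $k$-system between the graphs concerned. Identity maps, inverses and compositions give $k$-systems, so $\approx$ is an equivalence relation. Equivalent tuples have the same atomic type. They stay equivalent when the same positions are permuted, deleted or repeated. Moreover,

$$\mathbf w\approx\mathbf w',\ |\mathbf w|\le k\ \Longrightarrow\ \text{for some bijection }\psi,\ \ (\mathbf w,v)\approx(\mathbf w',\psi(v))\text{ for all }v.\tag{B.3}$$

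Let $\#\mathbf w$ be the number of tuples of $G$ equivalent to $\mathbf w$. For $I=((\hat w_1,w_1),\dots,(\hat w_t,w_t))$, set

$$\nu(I)=\begin{cases}1/\#\mathbf w&\text{if }\mathbf w\approx\hat{\mathbf w},\\0&\text{otherwise.}\end{cases}$$

This is invariant under reordering, and $\nu(\emptyset)=1$ by Lemma 2.2. If $\nu(I)=0$, then $\nu(I,h)=0$ for all $h$.

Suppose $\nu(I)>0$ and $t\le k-1$. Partition $U$ by the class of $(\mathbf w,v)$, and $\hat U$ by the class of $(\hat{\mathbf w},\hat v)$. By (B.3), the parts come in pairs $J,\hat J$ of equal size. Again by (B.3), $\#(\mathbf w,v)=\#\mathbf w\cdot|J|$ for $v\in J$. So the matrix $D=p^I$ equals $1/|J|$ on each $\hat J\times J$ and vanishes elsewhere. Its row and column sums are $1$.

Now apply (B.3) to the tuples of length $t+1$. For parts $J,J'$, it shows that the sum $E(J,J')=\sum_{v'\in J'}E_{vv'}$ is the same for all $v\in J$, and equals the corresponding sum in $\hat G$. Symmetry of $E$ gives $|J|\,E(J,J')=|J'|\,E(J',J)$. Hence, for $\hat v\in\hat J$ and $v'\in J'$,

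$$(DE)_{\hat vv'}=\frac{E(J',J)}{|J|}=\frac{E(J,J')}{|J'|}=(\hat ED)_{\hat vv'}.$$

This proves (a).

The sum in (b) equals $\sum_{\hat\jmath,j,j'}y_jy_{j'}\,\nu(I,(\hat\jmath,j),(\hat\jmath,j'))$, taken over variable nodes. Terms with $j\ne j'$ vanish, because atomic types record equality. Also $\nu(I,h,h)=\nu(I,h)$. By (a), the sum is therefore

$$\sum_jy_j^2\sum_{\hat\jmath}\nu(I,(\hat\jmath,j))=\nu(I)\,\|y\|^2.\qquad∎$$

*Proof of Theorem 4.1.* We may assume that $G$ is feasible. Fix a feasible point $x$. For $D\in\mathcal A$ put $\hat x=D_Wx$. The equation $DE=\hat ED$ implies

$$D_VA=\hat AD_W,\qquad D_WQ=\hat QD_W.$$

*The constraints.* Since $D$ is supported on $H$ and has row sums $1$,

$$\hat b_{\hat\imath}-(\hat A\hat x)_{\hat\imath}=\sum_{i:\,(\hat\imath,i)\in H}D_{\hat\imath i}\big(b_i-(Ax)_i\big),\qquad\hat x_{\hat\jmath}-\hat l_{\hat\jmath}=\sum_{j:\,(\hat\jmath,j)\in H}D_{\hat\jmath j}(x_j-l_j).$$

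The second identity is for finite lower bounds, and finite upper bounds are handled in the same way. Thus $\hat x$ satisfies all equality constraints of $\hat G$. Each remaining constraint or bound reads $\langle\lambda,D\rangle\ge0$ for a nonnegative vector $\lambda\in\mathbb R^H$ made of slacks of $x$. There are at most $m+2n\le2N$ of these *slack vectors*.

*The objective.* The support condition and the column sums give $\hat c^\top\hat x=c^\top x$. We have $D_W\varphi(Q)=\varphi(\hat Q)D_W$ for every polynomial $\varphi$. By interpolation on the two spectra, this holds for every function $\varphi$. In particular,

$$D_WQ_\pm^{1/2}=\hat Q_\pm^{1/2}D_W.\tag{B.4}$$

Put $y=Q_-^{1/2}x$ and $B(D)=D_Wy$. Then $B(D)=\hat Q_-^{1/2}\hat x$. So $B$ maps $\mathcal A$ into the range of $\hat Q_-$, which has dimension at most $r$, and $\|B(D)\|^2=\hat x^\top\hat Q_-\hat x$.

*The choice of $\mathcal P$.* We pick the vectors $\lambda_i$ of Lemma B.2 as follows, adding zero vectors to reach the stated $K$.

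- In general, take the coordinate vectors of $\mathbb R^H$ and $K=N^2$. Every $D\in\mathcal P$ is nonnegative, so $\hat x$ is feasible. Also $D_W$ is doubly stochastic and hence a contraction. By (B.4), $\hat x^\top\hat Q_+\hat x=\|D_WQ_+^{1/2}x\|^2\le x^\top Q_+x$.
- If $\hat Q\preceq0$, take the slack vectors and $K=2N$. Then $\hat x$ is feasible for every $D\in\mathcal P$, and $\hat x^\top\hat Q_+\hat x=0\le x^\top Q_+x$.

In both cases put $\rho=\varrho(k,r,K)$. Every $D\in\mathcal P$ gives

$$\Phi_\rho(\hat G)\le\tfrac12x^\top Q_+x+c^\top x-\tfrac\rho2\|B(D)\|^2.$$

By Lemmas B.2 and B.3, $\sup_{D\in\mathcal P}\rho\|B(D)\|^2\ge\|y\|^2=x^\top Q_-x$. Hence $\Phi_\rho(\hat G)\le\frac12x^\top Qx+c^\top x$. Taking the infimum over $x$ finishes the proof. ∎

*Proof of Theorem 4.2.* Let $\mathcal K$ be either class, and let $\rho$ be the corresponding factor. The functions $\Phi_1$ and $\Phi_\rho$ are finite on $\mathcal K$. By the Tarski–Seidenberg theorem, they and $\mathcal K$ are semialgebraic on each component of $\mathcal G^{m,n}$, and hence Borel. Lusin's theorem gives a compact $X\subset\mathcal K$ with $\mathbb P[X]>1-\epsilon$ on which both functions are continuous.

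Members of $\mathcal F_k$ are continuous. A continuous function of finitely many of them is again in $\mathcal F_k$, because networks can be run in parallel. We can therefore use the lattice argument from the proof of the Stone–Weierstrass theorem.

For any $G,\hat G\in X$ there is an $F_{G,\hat G}\in\mathcal F_k$ with

$$F_{G,\hat G}(G)\le\Phi_1(G),\qquad F_{G,\hat G}(\hat G)\ge\Phi_\rho(\hat G).$$

If $G\sim_k\hat G$, the constant $\Phi_1(G)$ works by Theorem 4.1. Otherwise an affine function of a network that separates the two graphs works.

Fix $G$. As $\hat G$ varies, the open sets $\{F_{G,\hat G}>\Phi_\rho-\delta\}$ cover $X$. The maximum of the networks in a finite subcover is a network $F_G$ with $F_G>\Phi_\rho-\delta$ on $X$ and $F_G(G)\le\Phi_1(G)$. As $G$ varies, the open sets $\{F_G<\Phi_1+\delta\}$ cover $X$. The minimum over a finite subcover is a network $F$ with

$$\Phi_\rho-\delta<F<\Phi_1+\delta\quad\text{on }X.$$

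This proves (2.2). Finally, $r\ln(16N/r)$ is increasing for $0<r\le N$, and $12\sqrt{\ln16}<20$. Hence $\varrho(k,r,2N)\le1+20\sqrt{N/(k-1)}$. ∎

*Proof of Corollary 4.3.* Combine Corollary 3.2 with Theorem 4.2. For the first statement, $N=2n$ and $k-1\ge k/2$ give $1+20\sqrt{N/(k-1)}\le41\sqrt{n/k}$. ∎
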